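\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\ci{\!\perp\!}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title[]{Chain Graphs Are Harder to Learn than Bayesian and Markov Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we show that chain graphs cannot be learnt efficiently in a setting where Bayesian and Markov networks can: fully observed discrete variables, bounded degree, and conditional probabilities bounded away from zero. Specifically, we prove that (i) unless $\mathrm{RP}=\mathrm{NP}$, no polynomial time algorithm finds a chain graph that approximately represents a distribution generated by a chain graph of degree nine over $n$ variables, even if the output may have $2^{n^{1/4}-1}$ parameters, and (ii) if one-way functions exist, no polynomial time algorithm can choose between two given chain graphs of bounded degree, even if one is correct and the other is almost as far from correct as possible. Both results hold for faithful distributions, and both obstacles are computational, since polynomially many samples suffice. Thus, the extension of Meek's conjecture to chain graphs in \citep{Pena2011} yields asymptotically correct learning algorithms, but neither it nor any other approach yields a polynomial guarantee in this setting, and no efficiently computable score ranks chain graphs reliably from polynomially many samples.
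\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:preliminaries}

This section fixes the terminology and states the known results that we use. Graphs and probability distributions are defined over a set $V$ of $n$ variables, each having between 2 and 16 states. We write $x_S$ for a value of $S \subseteq V$.

A chain is an ordered partition of $V$ into blocks. A prefix of a chain is the union of its first few blocks, possibly none. A graph is consistent with a chain if its undirected edges lie within blocks and its directed edges point from earlier to later blocks. A graph that is consistent with some chain is called a chain graph (CG). The boundary $Bd_G(v)$ consists of the nodes $u$ such that $u \rightarrow v$ or $u - v$ is in $G$. The components of $G$ are the connected components that remain after dropping the directed edges. The degree of $G$ is the largest number of nodes adjacent to one node.

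A family of a CG is a disjoint union $K_0 \cup K_1$ such that $K_0 \neq \emptyset$, the nodes of $K_0$ are pairwise joined by undirected edges, and there is a directed edge from every node of $K_1$ to every node of $K_0$. Any non-empty set of pairwise adjacent nodes is a family. The width of a CG is the size of its largest family, which exceeds the degree by at most one. A CG of width $w$ has at least $2^{w-1}$ free parameters, because it allows any conditional distribution of $K_0$ given $K_1$.

We use the Lauritzen-Wermuth-Frydenberg interpretation of CGs. A CG $G$ is an independence (I) map of a distribution $P$ if every separation in $G$ is an independence in $P$. If the converse holds too, then $P$ is faithful to $G$. Fix a chain consistent with $G$. The first three facts below are standard \citep[Section 3.2.3]{Lauritzen1996}. The fourth follows from the theorem of \citet{Pena2009} that the unfaithful parameter values have measure zero.

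\begin{itemize}
\item[(M1)] If $G$ is an I map of $P$, the nodes $u$ and $v$ are non-adjacent, and $S$ is the shortest prefix containing both, then $u \ci_P v \,|\, S \setminus \{u,v\}$.
\item[(M2)] $G$ is an I map of a strictly positive $P$ if and only if $P(x_v | x_{S \setminus \{v\}}) = P(x_v | x_{Bd_G(v)})$ for every $v$, where $S$ is the shortest prefix containing $v$.
\item[(M3)] If $G$ is an I map of $P$, then the components of $G$ without incoming edges are mutually independent in $P$.
\item[(M4)] A strictly positive distribution with I map $G$ is a limit of strictly positive distributions that are faithful to $G$.
\end{itemize}

We denote the total variation distance by $\|P-Q\|$. If $z$ ranges over the values of a set of variables, then the triangle inequality through the distribution $P(z)Q(\cdot|z)$ gives
\begin{equation}\label{eq:tv}
\sum_z P(z) \, \|P(\cdot|z) - Q(\cdot|z)\| \leq 2 \|P-Q\|,
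\end{equation}
no matter how $Q(\cdot|z)$ is defined when $Q(z)=0$. We call $G$ an $\epsilon$-I map of $P$ if it is an I map of some $Q$ with $\|P-Q\| \leq \epsilon$.

We call $P$ $\delta$-positive if it is strictly positive and $P(x_v | x_{V \setminus \{v\}}) \geq \delta$ for all $v$ and $x$. Marginals and conditionals inherit this property. It holds for some constant $\delta>0$ whenever changing one variable changes $P(x)$ by a bounded factor. Let $\mathcal{C}(d,\delta)$ denote the class of $\delta$-positive distributions that have a CG I map of degree at most $d$. A learner for a class is a randomized algorithm that, given $\epsilon$ and independent samples from any $P$ in the class, returns with probability at least $2/3$ a CG that is an $\epsilon$-I map of $P$. It need not return any parameter values. It is efficient if its running time is polynomial in $n$ and $1/\epsilon$. Since the complete graph is always an I map, the question is how small the output can be.

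We need two kinds of expanders. For every large even number of nodes, there is a 3-regular graph in which every set $X$ of at most half the nodes is left by at least $2|X|/11$ edges \citep{Bollobas1988}, and so has at least $|X|/20$ neighbors outside $X$. We call it a cubic expander. For every large $k$, there is a 500-regular graph on $k$ nodes whose non-trivial eigenvalues are at most 50 in absolute value \citep{Friedman2008}. We call it a strong expander. By the expander mixing lemma, at most $500|X||Y|/k + 50\sqrt{|X||Y|}$ pairs in $X \times Y$ are adjacent in it. Hence, it has the following properties.

\begin{itemize}
\item[(E1)] If $|X| \leq k/2$, then at least $200|X|$ edges leave $X$.
\item[(E2)] If $|X| \leq k/10$, then at most $|X|/16$ nodes have 250 or more neighbors in $X$.
\end{itemize}

A function of an integer $\kappa$ is negligible if it is $\kappa^{-\omega(1)}$. Two sequences of distributions indexed by $\kappa$ are indistinguishable if the probabilities with which any sequence of polynomial size circuits accepts them differ negligibly. The usual hybrid argument shows that polynomially many independent samples are then indistinguishable too. One-way functions are meant to be secure against polynomial size circuits. If they exist, then there is a pseudorandom generator, i.e. a polynomial time function $g : \{0,1\}^{\kappa} \rightarrow \{0,1\}^{2\kappa}$ whose value at a uniform argument is indistinguishable from a uniform string \citep{Hastadetal1999}.

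\section{Hardness of Learning Chain Graphs}\label{sec:learning}

The proof of Meek's conjecture by \citet{Chickering2002} implies that a greedy search learns Bayesian networks correctly in the large sample limit. \citet{Pena2011} proved the analogous statement for CGs, with the aim of obtaining algorithms that are efficient as well as asymptotically correct. This led to an algorithm that finds an inclusion optimal CG under the composition property \citep{Penaetal2014}. Other algorithms recover a CG under faithfulness \citep{Studeny1997,Maetal2008,Javidianetal2020}. These guarantees presuppose correct answers to independence queries, and so they do not bound the time needed to learn from samples. For Bayesian and Markov networks of bounded degree, \citet{Abbeeletal2006} obtained a polynomial bound assuming only $\delta$-positivity. The known hardness results that are closest to ours either require a Bayesian network that meets a prescribed bound on the number of parameters \citep{Chickeringetal2004,Bhattacharyyaetal2024}, or rely on hidden variables \citep{Bogdanovetal2008}. In this section, we prove that the polynomial bound does not extend to CGs. Specifically, unless $\mathrm{RP}=\mathrm{NP}$, no efficient learner for $\mathcal{C}(9,\delta)$ keeps the width of its output within $n^{1/4}$.

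For comparison, we first record the positive results in our terminology. Part (i) below is a standard covering argument. Part (ii) is essentially due to \citet{Abbeeletal2006}; see also \citep{Bresleretal2013}.

\begin{lem}\label{lem:baseline}
Fix $d$ and $\delta$. (i) There is a learner for $\mathcal{C}(d,\delta)$ that uses polynomially many samples and returns a CG of degree at most $d$. (ii) There is an efficient learner for the $\delta$-positive distributions $P$ that have a purely directed or purely undirected I map of degree at most $d$. When it succeeds, its output has degree at most $d^2$ and is a subgraph of every undirected I map of $P$.
\end{lem}

\begin{proof}
(i) Let two $\delta$-positive distributions share an I map $G$, and let their probabilities $P(x_v | x_{Bd_G(v)})$ differ by at most $\xi$. Any two values of a block are linked by changing one variable at a time, so (M2) implies that the distributions are at distance $O(n\xi)$. Hence, $\mathcal{C}(d,\delta)$ contains an $\epsilon/4$-net of size $\exp(O(n \log (n/\epsilon)))$. The minimum distance estimate \citep[Chapter 6]{DevroyeandLugosi2001} finds a member of the net within $\epsilon$ of $P$ from $O(n \epsilon^{-2} \log(n/\epsilon))$ samples. Return its CG.

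(ii) By moralization, $P$ has an undirected I map of degree at most $d^2$. Compute estimates $\hat{P}(x_v | x_S)$ with error at most $\xi$ for all $|S| \leq 2d^2$. For each $v$, choose a set $S_v$ of at most $d^2$ nodes such that adding up to $d^2$ further nodes to it changes the estimates by at most $2\xi$. The true neighbors of $v$ form such a set. Adding them to $S_v$ shows that $\hat{P}(x_v | x_{S_v})$ is within $3\xi$ of $P(x_v | x_{V \setminus \{v\}})$. Output the edge $u - v$ whenever changing $x_u$ can change $\hat{P}(x_v | x_{S_v})$ by more than $6\xi$. Such an edge is in every undirected I map. For any other pair, all the log odds ratios given the remaining variables are $O(\xi)$. The M\"obius expansion of $\log P$ has $O(n)$ non-zero terms, and a term involving $u$ and $v$ is a signed sum of $O(1)$ log odds ratios of $u$ and $v$. So, dropping the terms whose scopes are not complete in the output changes $\log P$ by $O(n\xi)$. Take $\xi$ to be a small multiple of $\epsilon/n$.
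\end{proof}

The hardness proof uses spins, i.e. variables with values $\pm 1$. By the Ising distribution of an undirected graph, we mean the distribution proportional to $\prod_{u - v} (1 + x_u x_v/8)$. The next two lemmas let us force edges into an $\epsilon$-I map.

\begin{lem}\label{lem:ising}
There is a constant $0<\gamma<1$ such that the Ising distribution of any graph of degree at most six has the following property. If $u$ and $v$ are joined by a path that has at most $L$ edges and avoids $Z$, then $\Cov(x_u, x_v | x_Z) \geq \gamma^{L+1}$ for every $x_Z$.
\end{lem}

\begin{proof}
Take a shortest such path, and condition further on all the spins outside it. The conditional means of $x_u$ and $x_v$ increase with these spins, so they have non-negative covariance given $x_Z$ by the FKG inequality \citep{Fortuinetal1971}. By the law of total covariance, it suffices to bound the covariance under the further conditioning. The path is now a Markov chain, it is $\delta$-positive for an absolute constant $\delta$, and consecutive spins have odds ratio $(9/7)^2$. So, the variance of $x_u$ and the slope of the regression of each spin on its predecessor are at least some constant $\gamma>0$. The covariance is the product of these numbers.
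\end{proof}

\begin{lem}\label{lem:covariance}
Let $F$ be an $\epsilon$-I map of $P$, and fix a chain consistent with $F$. Let $u$ and $v$ be non-adjacent in $F$, and let $S$ be the shortest prefix containing both. If $f$ and $f'$ take values $\pm 1$, then $|\Cov_P(f(x_u), f'(x_v) | z)| \leq 12 \epsilon$ for some value $z$ of $S \setminus \{u,v\}$.
\end{lem}

\begin{proof}
Let $F$ be an I map of $Q$ with $\|P-Q\| \leq \epsilon$. By (M1) and (\ref{eq:tv}), $P(x_u,x_v|z)$ is within $2\epsilon$ of a product distribution for some $z$. Passing to that distribution changes each of $\E f$, $\E f'$ and $\E ff'$ by at most $4\epsilon$.
\end{proof}

We reduce from exact cover by triples. Given $m$ elements and a collection of triples of them, the problem asks for a subcollection that contains every element exactly once. It is NP-complete even if every element is in at least one and at most three triples \citep[Problem SP2]{GareyandJohnson1979}. There are then at most $m$ triples. We assume that $m$ is large, and set
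\[
b = 3 \cdot 10^6 m, \qquad t = 10^4 b^2, \qquad J = 124 b.
\]
Let $T$ be a balanced binary tree with $t$ nodes, so that its degree is three and its diameter is at most $2 \log_2 t$. For all $1 \leq \tau \leq J$ and $j \in T$, the set $V$ has a node $A_{e,\tau,j}$ for each element $e$, and a node $C_{i,\tau,j}$ for each triple $i$. Then, $n \leq 2mJt \leq b^4$. We divide $V$ into parts. The part $A$ contains all the nodes $A_{e,\tau,j}$. For each triple $i$, the part $C_i$ contains all the nodes $C_{i,\tau,j}$. Each part $W$ is thus a disjoint union of copies of $T$. Let $U_W$ denote the union of these trees and a cubic expander on $W$.

Put a spin $c_j$ on each node $j$ of $T$, and attach to it a new leaf with a spin $a_j$. Let $\mu(a,c)$ denote the Ising distribution of the resulting tree. We define $P$ by giving each node of $V$ several spins, which come in the following mutually independent groups.

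\begin{itemize}
\item For each part $W$, every node of $W$ has a guard spin. These spins follow the Ising distribution of $U_W$.
\item For each $e$ and $\tau$, there is a gadget. It has a spin $a_j$ on each $A_{e,\tau,j}$, and a spin $c^i_j$ on each $C_{i,\tau,j}$ with $e \in i$. These spins follow the distribution
\begin{equation}\label{eq:gadget}
\mu(a) \prod_{i \ni e} \mu(c^i | a).
\end{equation}
\end{itemize}

A node has two or four spins, and thus at most 16 states. Changing one spin changes $\mu(a,c)$, and hence $\mu(a)$, by a bounded factor. So, $P$ is $\delta_0$-positive for an absolute constant $\delta_0$.

The idea is that $\mu(a)$ couples all the spins $a_j$, whereas $\mu(a,c)$ has a sparse graph. A block containing $a$ and $h$ of the trees $c^i$ is left with the factor $\mu(a)^{1-h}$, which disappears only if $h=1$. The guard spins stop a CG from evading this choice by spreading a part thinly over many blocks.

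\begin{lem}\label{lem:completeness}
If there is an exact cover, then $P \in \mathcal{C}(9,\delta_0)$.
\end{lem}

\begin{proof}
Let the first block consist of $A$ and the parts $C_i$ with $i$ in the cover. Let the second block consist of the rest. Take the edges of all the graphs $U_W$. For $e \in i$, add $A_{e,\tau,j} - C_{i,\tau,j}$ if $i$ is in the cover, and $A_{e,\tau,j} \rightarrow C_{i,\tau,j}$ otherwise. The degree is at most nine. Each gadget contributes a single factor $\mu(a,c^i)$ to the marginal of the first block, and factors $\mu(c^i|a)$ to the conditional distribution of the second. So, (M2) applies.
\end{proof}

For the converse, set
\[
r_0 = \lceil 41 \ln n \rceil, \qquad L = \lceil 2 \log_2 n \rceil + 4 r_0 + 2, \qquad \epsilon_0 = \delta_0^4 \gamma^{L+1}/12.
\]
Note that $1/\epsilon_0$ is polynomial in $n$. In the next two lemmas, $F$ is an $\epsilon_0$-I map of $P$ of width at most $b$, and prefixes refer to a fixed chain consistent with $F$. We say that a prefix $S$ fills a part $W$ if removing $S$ from the trees of $W$ leaves no connected set of more than $40b$ nodes. The empty prefix fills no part, $V$ fills every part, and a filled part stays filled as the prefix grows.

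\begin{lem}\label{lem:fill}
If a prefix $S$ does not fill a part $W$, then $|S \cap W| \leq 41b$.
\end{lem}

\begin{proof}
Let $D_0$ be a connected subset of a tree of $W$ that avoids $S$ and has more than $40b$ nodes. Let $D_r$ denote the nodes within distance $r$ of $D_0$ in the graph obtained by removing $S$ from $U_W$. Let $Y$ denote the nodes of $S$ that are adjacent to $D_{2r_0}$ in $U_W$. Any two nodes of $Y$ are joined in $U_W$ by a path of at most $L$ edges whose interior avoids $S$. By Lemma \ref{lem:ising}, their guard spins have covariance at least $\gamma^{L+1} > 12\epsilon_0$ given any value of any other nodes of $S$. By Lemma \ref{lem:covariance}, they are adjacent in $F$. Hence, $|Y| \leq b$.

For $r < 2r_0$, every neighbor of $D_r$ is in $D_{r+1} \cup Y$. So, as long as $|D_r| \leq |W|/2$, expansion gives
\[
|D_{r+1}| - |D_r| \geq |D_r|/20 - b \geq |D_r|/40.
\]
Since $(41/40)^{r_0} \geq n$, it follows that $|D_{r_0}| > |W|/2$.

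Now, let $X_r = W \setminus (D_r \cup Y)$. For $r_0 \leq r < 2r_0$, the set $X_{r+1}$ has less than half the nodes of $W$, and its outside neighbors lie in $Y \cup (D_{r+1} \setminus D_r)$. Then, $|X_r| - |X_{r+1}| \geq |X_{r+1}|/20 - b$. If $|X_{2r_0}| \geq 40b$, this implies $|X_{r_0}| \geq 40bn$, which is impossible. The lemma follows because $S \cap W \subseteq X_{2r_0} \cup Y$.
\end{proof}

\begin{lem}\label{lem:soundness}
Let $S^*$ be the shortest prefix that fills $A$. The triples $i$ such that $S^*$ fills $C_i$ form an exact cover.
\end{lem}

\begin{proof}
Fix an element $e$. For each triple $i \ni e$, the longest prefix that does not fill $C_i$ has at most $41b$ nodes in $C_i$. Since $J > 3 \cdot 41b$, there is a $\tau$ such that, for all $i \ni e$, every prefix either fills $C_i$ or contains no node $C_{i,\tau,j}$. We work with the gadget for $e$ and $\tau$, and write $A_j$ for $A_{e,\tau,j}$. Spins outside the gadget can be ignored when conditioning, by independence. We rule out two cases.

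\begin{description}

\item[Case 1] $S^*$ fills no $C_i$ with $i \ni e$. Let $S^*$ contain $s$ of the nodes $A_j$. Removing $s$ nodes from $T$ leaves at most $2s+1$ subtrees, so $t \leq s + 40b(2s+1)$. Then, $s > b$, and two of these $s$ nodes, say $A_j$ and $A_{j'}$, are non-adjacent in $F$. The shortest prefix containing both is included in $S^*$, so it contains none of the spins $c^i$ of the gadget. The marginal of (\ref{eq:gadget}) on $a$ is $\mu(a)$. Lemma \ref{lem:ising}, applied to $\mu$ and the path $a_j - c_j - \ldots - c_{j'} - a_{j'}$, shows that $a_j$ and $a_{j'}$ have covariance at least $\gamma^{L+1}$ given any value of the rest of this prefix. This contradicts Lemma \ref{lem:covariance}.

\item[Case 2] $S^*$ fills at least two parts $C_i$ with $i \ni e$. Let $S$ be the shortest prefix containing all the nodes $A_j$. Since $t > 41b$, $S$ fills $A$ by Lemma \ref{lem:fill}, and so $S^* \subseteq S$. Let $I$ consist of the triples $i \ni e$ such that $S$ fills $C_i$. Then, $|I| \geq 2$, and the marginal of the gadget on $S$ is
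\begin{equation}\label{eq:marginal}
\mu(a)^{1-|I|} \prod_{i \in I} \mu(a, c^i_S),
\end{equation}
where $c^i_S$ denotes the spins of $c^i$ that lie in $S$.

Call $j$ and $j'$ linked if, for some $i \in I$, the tree path from $C_{i,\tau,j}$ to $C_{i,\tau,j'}$, endpoints included, avoids $S$. Each $j$ is linked to at most $120b$ others. So, we can greedily choose $b+1$ pairwise unlinked indices, starting from one whose node $A_j$ is in the last block of $S$. The corresponding nodes $A_j$ do not form a family of $F$. Hence, two of them, say $A_j$ and $A_{j'}$, are non-adjacent, with $A_j$ in the last block of $S$. Then, $S$ is the shortest prefix containing both.

Fix any value of the rest of $S$. The joint distribution $(p_{\pm\pm})$ of two spins with odds ratio $\lambda$ has covariance $4 p_{+-} p_{-+} (\lambda - 1)$. So, the odds ratio of $a_j$ and $a_{j'}$ in $\mu(a)$ is at least $1 + \gamma^{L+1}$ by Lemma \ref{lem:ising}. Their odds ratio in each $\mu(a,c^i_S)$ is one, because $c^i_S$ separates them in the graph of $\mu$. Therefore, their odds ratio in (\ref{eq:marginal}) is at most $1 - \gamma^{L+1}/2$. Since $p_{+-}, p_{-+} \geq \delta_0^2$, their conditional covariance in $P$ is at most $-2\delta_0^4 \gamma^{L+1} = -24\epsilon_0$. This contradicts Lemma \ref{lem:covariance}.

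\end{description}
\end{proof}

\begin{figure}[t]
\centering
\small
\begin{tabular}{rl}
\hline
\\
& \underline{Method Cover(instance, learner)}\\
\\
1 & Construct $P$ from the instance\\
2 & Run the learner with accuracy $\epsilon_0/2$ on samples from $P$, and let $F$ be its output\\
3 & Find a chain consistent with $F$, and its shortest prefix $S^*$ that fills $A$\\
4 & Accept if and only if the triples $i$ such that $S^*$ fills $C_i$ form an exact cover\\
\\
\hline
\end{tabular}
\caption{Method Cover.}\label{fig:cover}
\end{figure}

We can now prove our first main result. The reduction is summarized in Figure \ref{fig:cover}.

\begin{thm}\label{thm:learning}
There is a constant $\delta>0$ such that, unless $\mathrm{RP}=\mathrm{NP}$, $\mathcal{C}(9,\delta)$ has no efficient learner whose output has width at most $n^{1/4}$. In particular, it has none whose output has at most $2^{n^{1/4}-1}$ free parameters. This holds even for the distributions in $\mathcal{C}(9,\delta)$ that are faithful to a CG of degree at most nine with two blocks.
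\end{thm}

\begin{proof}
Let $\delta = \delta_0/2$. Assume that such a learner exists, and run Method Cover, rejecting if the learner does not return a CG within its time bound. The method never accepts an instance without an exact cover.

The samples in line 2 can be drawn in polynomial time with exponentially small error. The gadgets are sampled by dynamic programming on trees. The guard spins are sampled by Glauber dynamics. For an Ising model of degree $\Delta$ and inverse temperature $\beta$ with $\Delta \tanh \beta < 1$, this reaches error $\xi$ in $O(n \log (n/\xi))$ steps \citep[Theorem 15.1]{LevinandPeres2017}. Here, $\Delta \tanh \beta \leq 6/8$.

Assume that an exact cover exists. By Lemma \ref{lem:completeness} and (M4), there are distributions $P'$ arbitrarily close to $P$ that are $\delta$-positive and faithful to a CG of degree at most nine with two blocks. Choose $P'$ so that $\|P-P'\| \leq \epsilon_0/2$, and so that the whole sample given to the learner is within $1/10$ of a sample from $P'$. With probability above $1/2$, $F$ is then an $\epsilon_0$-I map of $P$ of width at most $n^{1/4} \leq b$. In that case, the method accepts by Lemma \ref{lem:soundness}. So, exact cover is in RP.
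\end{proof}

Note that the reduction can evaluate $P(x)$ up to a constant factor in polynomial time. So, Lemmas \ref{lem:completeness} and \ref{lem:soundness} also apply when there is no sampling error at all: given a circuit that evaluates a distribution in this sense, it is NP-hard to tell whether the distribution has a CG I map of degree at most nine, or none of width at most $n^{1/4}$.

\section{Hardness of Comparing Two Chain Graphs}\label{sec:comparing}

Theorem \ref{thm:learning} shows that searching for a good CG is hard. A greedy search such as that of \citet{Chickering2002} rests on a more basic ability, namely comparing two given graphs. Suppose that both have bounded degree, that one is an I map of a $\delta$-positive $P$, and that the other is not even a $1/2$-I map. If both are directed, then the maximized likelihood identifies the right one in polynomial time. This is because the log-likelihood per sample is a sum of $n$ local terms, and its limits for the two graphs differ by at least $1/2$ by Pinsker's inequality. If both are undirected, then the right one is the one that contains the output of Lemma \ref{lem:baseline}(ii) for $\epsilon=1/2$. In this section, we prove that the same task is infeasible for CGs if one-way functions exist. \citet{Bogdanovetal2008} obtained hardness results for distinguishing Markov networks by using hidden variables. Here, every variable is observed, so nothing can be kept secret by hiding it. The secret is instead the normalizing function of a block.

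We first construct two distributions $p$ and $q$ on the satisfying assignments of a circuit. We then turn them into $\delta$-positive distributions with CGs of bounded degree. Throughout, $\kappa$ is large.

Identify $\{0,1\}^{2\kappa}$ with the field $\mathbb{F}$ of $2^{2\kappa}$ elements. Let $g$ be a pseudorandom generator. We may assume that it never returns zero, since this happens with negligible probability. Let $\pi$ denote the distribution of $g(s)$ for a uniform $s$. The sets $\{z : 2^{-\ell} \leq \pi(z) \leq 2^{1-\ell}\}$ with $1 \leq \ell \leq \kappa$ cover the support of $\pi$. Fix an $\ell$ whose set $\Lambda$ satisfies $\pi(\Lambda) \geq 1/\kappa$. We hash to $\ell$ bits. Matching the hash length to the size of a set in this way is a device from \citep{ValiantandVazirani1986,ImpagliazzoandLevin1990}.

Let $h$ be a polynomial over $\mathbb{F}$ with $\kappa+2$ coefficients, written as $N = 2\kappa(\kappa+2)$ bits. Let $I_z(h)=1$ if the first $\ell$ bits of $h(z)$ are zero, and $I_z(h)=0$ otherwise. Under the uniform distribution $\lambda$ on $h$, the variables $I_z$ are $(\kappa+2)$-wise independent with mean $2^{-\ell}$. Let
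\[
Z(h) = 2^{\ell} \sum_z \pi(z) I_z(h).
\]
Let $y=(j,s,w)$ with $j \in \{0,1,2,3\}$, $s \in \{0,1\}^{\kappa}$ and $w \in \{0,1\}^{2\ell}$. Define the predicate $\Phi(h,y,h')$ to be true if either $j \neq 0$ and $w=0$, or $j=0$ and $I_{g(s)}(h) = I_{g(s)}(h') = 1$. For every $(j,s)$, exactly a fraction $2^{-2\ell}$ of the values of $(h,w,h')$ satisfies $\Phi$.

Let $r$ denote the uniform distribution on the satisfying assignments. Under $r$, the pair $(j,s)$ is uniform, and $h$ and $h'$ are independent given $y$. Each then has the distribution $\lambda$ if $j \neq 0$, and $\lambda(\cdot \,|\, I_{g(s)}=1)$ if $j=0$. Hence, $r(h) = \lambda(h)(3+Z(h))/4$. Define
\[
p = \lambda(h) \, r(y,h' | h) = \frac{4r}{3+Z(h)}, \qquad q = \lambda(h') \, r(h,y | h') = \frac{4r}{3+Z(h')}.
\]
That is, $p$ draws $h$ first and $q$ draws $h'$ first. What will be hidden is the weighted number of solutions $Z$, even from someone who knows a solution. This resembles the decisional second-preimage resistance of \citet{BernsteinandHulsing2019}, but we derive it from a pseudorandom generator alone.

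\begin{lem}\label{lem:far}
The marginal $p(h')$ is at distance at least $\kappa^{-5}$ from every distribution under which the $N$ bits of $h'$ are independent.
\end{lem}

\begin{proof}
The marginal $p(h')$ is a mixture of $\lambda$ and the distributions $\lambda(\cdot | I_z=1)$ with $z \neq 0$. The weight of the latter is $\pi(z) \E_{\lambda}[1/(3+Z) \,|\, I_z=1]$. For $z \in \Lambda$, we have $\E_{\lambda}[Z | I_z=1] \leq 3$, and so the weight is at least $\pi(z)/6$ by Jensen's inequality.

Let $X = \sum_{z \in \Lambda} I_z(h')$. Conditioning $\lambda$ on $I_z=1$ raises the mean of $X$ by $1-2^{-\ell} \geq 1/2$ if $z \in \Lambda$, and leaves it unchanged otherwise. So, $\E_p X - \E_{\lambda} X \geq 1/(12\kappa)$. Since $|\Lambda| 2^{-\ell} \leq 1$, three-wise independence gives $\E_{\lambda} X^2 \leq 2$ and $\E_p X^2 \leq 5$. By the Cauchy-Schwarz inequality,
\[
(12\kappa)^{-2} \leq 2\|p(h') - \lambda\| \, (\E_p X^2 + \E_{\lambda} X^2) \leq 14 \|p(h') - \lambda\|.
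\]
For $z \neq 0$, any single coefficient of $h'$ is independent of $h'(z)$ under $\lambda$. So, every bit of $h'$ is uniform under $p$. If a product distribution is within $\xi$ of $p(h')$, then each of its bits is within $\xi$ of uniform, and thus $\|p(h') - \lambda\| \leq (N+1)\xi$. The lemma follows.
\end{proof}

\begin{lem}\label{lem:indistinguishable}
The distributions $p$ and $q$ are indistinguishable.
\end{lem}

\begin{proof}
By symmetry, $p(y)=q(y)$. Given $y$, the distribution of $(h,h')$ under $p$ is $p(h|y) r(h'|y)$, and under $q$ the two factors change roles. By averaging and the triangle inequality, it suffices to prove that $p(h|y)$ and $r(h|y)$ are indistinguishable for any choice of one $y$ per $\kappa$.

Fix $y$ and a polynomial size circuit $D(h)$ with values in $\{0,1\}$. Expectations refer to $r(h|y)$. If $j=0$, let $z_0=g(s)$. Otherwise, let $z_0=0$, so that $\pi(z_0)=0$. In both cases, the variables $I_z$ with $z \neq z_0$ are $(\kappa+1)$-wise independent with mean $2^{-\ell}$, and $p(h|y)$ is proportional to $r(h|y) \Psi(h)$, where
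\[
\Psi = \frac{1}{1 + \sum_{z \neq z_0} a_z I_z}, \qquad a_z = \frac{2^{\ell}\pi(z)}{3 + 2^{\ell}\pi(z_0)} \leq \frac{2^{\ell}\pi(z)}{3}.
\]
The advantage of $D$ is $|\Cov(D,\Psi)|/\E\Psi$, and $\E\Psi \geq 3/4$ by Jensen's inequality. For $T \subseteq \mathbb{F}$, let $I_T = \prod_{z \in T} I_z$ and $\psi(T) = \E[D | I_T=1] - \E D$. We bound the covariance in three steps.

\begin{description}

\item[Step 1] We expand $\Psi$. Note that
\[
\Psi = \int_0^{\infty} e^{-x} \prod_{z \neq z_0} \big(1 - (1-e^{-x a_z}) I_z\big) \, dx.
\]
For $T \subseteq \mathbb{F} \setminus \{z_0\}$, let $c_T = \int_0^{\infty} e^{-x} \prod_{z \in T} (1-e^{-x a_z}) \, dx$. Then, $0 \leq c_T \leq |T|! \prod_{z \in T} a_z$. The Bonferroni inequalities, applied inside the integral, give
\[
\Big| \Psi - \sum_{|T|<\kappa} (-1)^{|T|} c_T I_T \Big| \leq \sum_{|T|=\kappa} c_T I_T.
\]
The right-hand side has mean at most $3^{-\kappa}$. Moreover, $\Cov(D,I_T) = 2^{-\ell|T|} \psi(T)$ for $|T|<\kappa$. Therefore,
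\begin{equation}\label{eq:expansion}
|\Cov(D,\Psi)| \leq 3^{-\kappa} + \sum_{i=1}^{\kappa-1} 3^{-i} M_i,
\end{equation}
where $M_i$ is the average of $|\psi(\{z_1,\ldots,z_i\})|$ over independent $z_1, \ldots, z_i$ drawn from $\pi$.

\item[Step 2] We bound the same average for uniform $z_1, \ldots, z_i$. Fix $T$ with $|T| \leq \kappa-2$. Given $I_T=1$, the variables $I_z$ with $z \notin T \cup \{z_0\}$ are pairwise independent, have variance at most $2^{-\ell}$, and have covariance $2^{-\ell}(\psi(T \cup \{z\}) - \psi(T))$ with $D$. By Bessel's inequality,
\[
\sum_{z \notin T \cup \{z_0\}} \big(\psi(T \cup \{z\}) - \psi(T)\big)^2 \leq 2^{\ell} \leq 2^{\kappa}.
\]
Since $|\mathbb{F}| = 2^{2\kappa}$, adding a uniform $z$ to $T$ changes $\psi$ by at most $2^{-\kappa/2} + 2^{-2\kappa}$ on average. Since $\psi(\emptyset)=0$, the average of $|\psi(\{z_1,\ldots,z_i\})|$ is at most $2\kappa 2^{-\kappa/2}$.

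\item[Step 3] We pass from uniform points to $\pi$. Given $I_T=1$, the polynomial $h$ is uniform on an explicit linear subspace of $\{0,1\}^N$. So, a polynomial size randomized circuit can estimate $|\psi(T)|$ from $T$ to any inverse polynomial accuracy, by sampling $h$ and running $D$. If $\max_i M_i$ were not negligible, then accepting with probability equal to this estimate would, by Step 2, distinguish $i$ outputs of $g$ from $i$ uniform strings for some $i<\kappa$. This contradicts the choice of $g$. So, the bound (\ref{eq:expansion}) is negligible.

\end{description}
\end{proof}

The distributions $p$ and $q$ obey a hard constraint, whereas we need $\delta$-positivity with a constant $\delta$. We therefore evaluate $\Phi$ with noisy gates, following \citet{vonNeumann1956} and the expander construction of \citet{Pippenger1985}, and reward the answer ``true''. Reliable computation is not enough for us, because the expected reward must also be nearly the same for all satisfying inputs. We achieve this by passing each output through a long wire that forgets everything but its value.

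Let $k=6\kappa$, and fix a strong expander on $\{1,\ldots,k\}$. Write $\Phi$ as a polynomial size circuit with fan-in and fan-out at most two, in which each input feeds a single identity gate and nothing else, and in which $k$ output gates all compute $\Phi$. We call this circuit the core. Append to each output a path of $k$ identity gates, called a tail. Replace each input and each gate with a bundle of $k$ binary nodes. These nodes form $V$. Define a distribution $R_0$ on $V$ as follows, where ties in a majority are resolved by the first of the nodes involved.

\begin{itemize}
\item The input bundles are independent. A state of an input bundle has probability proportional to $2^{-c}$, where $c$ is the number of expander edges whose endpoints disagree.
\item Node $i$ of a gate bundle reads, in each predecessor bundle, the 500 nodes at the expander neighbors of $i$, and takes their majority. It applies the gate to these majorities. Finally, it flips the result if it is faulty, which happens independently with probability $\eta=2^{-50}$.
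\end{itemize}

The value of an input bundle is its majority. These values form an assignment $(h,y,h')$, and the value of any other bundle is the one computed from it by the noiseless circuit. A node is wrong if it differs from the value of its bundle. By symmetry, the input values are uniform under $R_0$, and independent of the set of wrong input nodes. A bundle is good if it has at most $k/10$ wrong nodes.

By (E1), an input bundle fails to be good with probability at most $2^k 2^{-20k}$. By (E2), a gate bundle with good predecessors is good unless it has more than $k/20$ faulty nodes, which has probability at most $2^k \eta^{k/20} \leq 2^{-k}$. So, all the bundles are good except with probability at most $n2^{-k}$.

Consider a tail whose output bundle has no wrong nodes. By averaging, some node of its last bundle is wrong with probability $\theta \leq 1/10 + k2^{-k} \leq 1/7$. We call the node in this position the end node of each tail. By symmetry, $\theta$ does not depend on the value of the output. The next proof is a cluster counting argument of the kind used for stable cellular automata \citep{Toom1980}.

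\begin{lem}\label{lem:forget}
Given any state of the core in which an output bundle is good, the end node of its tail is wrong with probability $\theta \pm (k+1)2^{-k}$ under $R_0$.
\end{lem}

\begin{proof}
Run the tail twice with the same faulty nodes, once from the given output bundle and once from the bundle without wrong nodes. Except with probability $k2^{-k}$, no bundle of the tail has more than $k/20$ faulty nodes, and then all the bundles are good in both runs. Assume this, and assume that the runs differ at the end node.

Join each node of the tail to the nodes of the tail that it reads. This graph has degree at most 1000. Mark the nodes that are wrong in at least one run, and let $K$ be the connected set of marked nodes that contains the end node and is maximal. A node where the runs differ is marked, and it reads a node where they differ. So, $K$ meets all the $k$ bundles, and $|K| \geq k$.

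A node of $K$ that is not faulty reads at least 250 nodes that are wrong in one and the same run. These are in $K$ or in the output bundle. Let $K_i$ denote the part of $K$ in the $i$-th bundle. Applying (E2) to each run, $K_i$ has at most $2|K_{i-1}|/16$ non-faulty nodes for $i>1$, and $K_1$ has at most $k/160$. So, at least half the nodes of $K$ are faulty. At most $1000^{2s}$ connected sets of size $s$ contain the end node, as one sees by walking around a spanning tree. Therefore, such a set $K$ exists with probability at most $\sum_{s \geq k} 1000^{2s} 2^s \eta^{s/2} \leq 2^{-k}$.
\end{proof}

Let the reward of a tail be 1 if its end node is 1, and $1/4$ otherwise. Let $R$ be proportional to $R_0$ times the product of the $k$ rewards. In this section, $A$ and $B$ denote the unions of the input bundles of $h$ and of $h'$, respectively. Define
\[
P = R_0(x_A) \, R(x_{V \setminus A} | x_A), \qquad Q = R_0(x_B) \, R(x_{V \setminus B} | x_B).
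\]
Changing one node changes $R$, $R_0$ and hence their marginals by a bounded factor. So, $P$ and $Q$ are $\delta$-positive for an absolute constant $\delta$.

Let $U$ be the undirected graph that has the expander edges of the input bundles, and in which each gate node forms a complete set with the nodes that it reads. Its degree is bounded by an absolute constant, $R$ factorizes according to it, and it has no edge between different input bundles. Obtain $G$ from $U$ by directing the edges that leave $A$ away from $A$. Obtain $H$ from $U$ by directing the edges that leave $B$ away from $B$. By (M2), $G$ is an I map of $P$, and $H$ is an I map of $Q$.

\begin{figure}[t]
\centering
\small
\begin{tabular}{rl}
\hline
\\
& \underline{Method Encode($h$, $y$, $h'$)}\\
\\
1 & Draw the set of wrong input nodes as in $R_0$\\
2 & Set the input bundles so that they have these wrong nodes and the values $(h,y,h')$\\
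3 & Run the noisy gates of the core\\
4 & For each tail do\\
5 & \hspace{0.3cm} Run its noisy gates, and keep the result with probability equal to its reward\\
6 & \hspace{0.3cm} If the result is not kept then go to line 5\\
\\
\hline
\end{tabular}
\caption{Method Encode.}\label{fig:encode}
\end{figure}

\begin{lem}\label{lem:encode}
Let $P^*$ and $Q^*$ denote the output distributions of Method Encode in Figure \ref{fig:encode} when its input is drawn from $p$ and $q$, respectively. Then, $\|P-P^*\|$ and $\|Q-Q^*\|$ are at most $3 \cdot 2^{-\kappa}$.
\end{lem}

\begin{proof}
Let $R^*$ denote the output distribution when the input is drawn from $r$. Lines 4--6 sample the tails from their conditional distribution in $R$ given the core. On the core, $R^*$ is proportional to $R_0 \Phi$, where $\Phi$ is read as an indicator of the input values. On the core, $R$ is proportional to $R_0 \omega$, where $\omega$ is the product of the $k$ expected rewards given the core, each divided by $1 - 3\theta/4 \geq 25/28$.

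Assume that all the bundles of the core are good. If $\Phi=1$, then $\omega = 1 \pm O(k^2 2^{-k})$ by Lemma \ref{lem:forget}. If $\Phi=0$, then each expected reward is at most $1/4 + 3\theta/4 + o(1) \leq 10/28 + o(1)$, and so $\omega \leq 2^{-k}$. In the remaining event, whose probability is at most $n2^{-k}$, we have $\omega \leq (28/25)^k$. Since $14/25 < 2^{-1/2}$ and $n$ is polynomial in $k$, it follows that $\E_{R_0}|\omega - \Phi| \leq 2^{-k/2}$. Since $\E_{R_0}\Phi = 2^{-2\ell} \geq 2^{-2\kappa}$,
\[
\|R-R^*\| \leq \frac{\E_{R_0}|\omega - \Phi|}{\E_{R_0}\Phi} \leq 2^{-\kappa}.
\]
Now, $R^*(x_A) = R_0(x_A)(3+Z(h))/4$. Therefore, $R_0(x_A) \leq \frac{4}{3} R^*(x_A)$ and
\[
P^* = \frac{4R^*}{3+Z(h)} = R_0(x_A) \, R^*(x_{V \setminus A} | x_A).
\]
By (\ref{eq:tv}), $\|P-P^*\| \leq \frac{8}{3}\|R-R^*\|$. The proof for $Q$ is symmetric.
\end{proof}

We can now prove our second main result.

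\begin{thm}\label{thm:comparing}
Assume that one-way functions exist. Then, there are constants $d$ and $\delta>0$ such that the following exist for every large $\kappa$: two CGs $G$ and $H$ over polynomially many binary variables, with the same adjacencies, two blocks each and degree at most $d$; and $\delta$-positive distributions $P$ and $Q$ that are faithful to $G$ and $H$, respectively, and have these properties.
\begin{itemize}
\item[(i)] $P$ is at distance $1-2^{-\Omega(\kappa)}$ from every distribution with I map $H$, and so is $Q$ from every distribution with I map $G$.
\item[(ii)] Polynomially many samples from $P$ are indistinguishable from as many samples from $Q$.
\end{itemize}
\end{thm}

\begin{proof}
Take $\kappa^{11}$ disjoint copies of the graphs $G$ and $H$ constructed above, and as many independent copies of $P$ and $Q$.

We prove (i) for $P$, the other half being symmetric. Consider the values of the bundles in all the copies of $B$. These bundles are components of $H$ without incoming edges. By (M3), their values are mutually independent under any distribution with I map $H$. Under the copies of $P$, their joint distribution is within $3\kappa^{11}2^{-\kappa}$ of that of $\kappa^{11}$ independent draws from $p(h')$, by Lemma \ref{lem:encode}. The Hellinger affinity of two distributions at distance $\xi$ lies between $1-\xi$ and $\sqrt{1-\xi^2}$, and it is multiplicative over products. By Lemma \ref{lem:far}, the distance in (i) is thus at least
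\[
1 - (1-\kappa^{-10})^{\kappa^{11}/2} - 3\kappa^{11}2^{-\kappa} = 1 - 2^{-\Omega(\kappa)}.
\]

For (ii), it suffices to consider one sample of one copy. By Lemma \ref{lem:encode}, a circuit that distinguishes $P$ from $Q$ also distinguishes $P^*$ from $Q^*$. The outcome of line 1 of Method Encode is independent of the input, so we can fix it without decreasing the advantage. Stopping each loop in lines 5--6 after $\kappa$ trials causes an error of at most $k(3/4)^{\kappa}$. The method is then a polynomial size randomized circuit. Composing the two circuits distinguishes $p$ from $q$, which contradicts Lemma \ref{lem:indistinguishable}.

Finally, use (M4) to replace the two distributions with faithful ones within distance $2^{-\kappa}$, close enough to be $\delta/2$-positive. This preserves (i) and (ii).
\end{proof}

By (i), a single sample reveals which of $G$ and $H$ is correct to an observer with unlimited time. By (ii), a polynomial time algorithm chooses $G$ with essentially the same probability whichever is correct, even if it knows both graphs and the local factors from which $P$ and $Q$ are built. In particular, no score that is computable in polynomial time ranks the correct graph strictly first with probability $2/3$ in both cases from polynomially many samples.

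We close with the limits of these results. They do not contradict asymptotic correctness, which fixes the distribution and lets the sample grow without bound. Nor do they exclude efficient learning under a quantitative form of faithfulness, since our faithful distributions are small perturbations of distributions that need not be faithful. Theorem \ref{thm:learning} uses variables with up to 16 states and an inverse polynomial accuracy, and it concerns learners that return CGs. The constants in Theorem \ref{thm:comparing} are far from small, and we have not tried to optimize them.

\end{document}
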